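\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}:\ }

\begin{document}
\title{Active learning with variable selection:\\ the minimal number of labels for a fixed-size confidence set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When covariates are plentiful and labels are expensive, one wants to fit a classifier to a prescribed precision with as few labels as possible. Wang, Kwon and Chang (2019) gave an active learning procedure for the logistic model that selects variables and stops with a $1-\alpha$ confidence set of diameter $2d$. Assuming that the selected design stabilizes, they showed that it uses about $a^2\nu/d^2$ labels. We determine the smallest constant that can replace $a^2\nu$, at almost every parameter value, over all selection schemes, stopping rules and confidence sets. It can be smaller than $a^2\nu$ by an arbitrarily large factor. It is attained without any assumption on the selected design, and the number $p$ of candidate variables may grow as long as $\log p=o(d^{-2})$. If there are at most $2(1-\alpha)/\alpha$ effective variables, our upper and lower bounds, averaged over a smooth prior, differ by only $O(\log(p/d))$ labels. An example shows that a term of order $\log(1/d)$ cannot be avoided.
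\end{abstract}

\section{Introduction}

In many classification problems the covariates of a very large number of subjects are on record, while each label must be bought. An active learning procedure has to decide whom to label, which variables to keep and when to stop. A natural goal, in the tradition of Chow and Robbins (1965), is to stop with a confidence set for the regression coefficients that has level $1-\alpha$ and diameter at most $2d$.

Wang, Kwon and Chang (2019) proposed such a procedure for the logistic model, combining D-optimality, uncertainty sampling and adaptive shrinkage. Their main result, Theorem~3, assumes that the dimension is fixed and that the average information matrix of the selected subjects converges to a nonsingular $\Sigma$. It states that the coverage tends to $1-\alpha$, that the number of effective variables is identified, and that the number $N$ of labels satisfies $d^2N\to a^2\nu$ almost surely and in mean. Here $a^2$ is a chi-square quantile, and $\nu$ is the largest eigenvalue of the block of $\Sigma^{-1}$ belonging to the effective variables. This measures the procedure against a fixed sample with the same design and the same ellipsoid. It leaves open how many labels the problem itself requires.

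Chen, Wang and Chang (2020) extended this kind of efficiency to estimating equations. Convergence of the information matrix has been proved for adaptive D-optimal selection (Freise, Gaffke and Schwabe, 2021) and for L-optimal selection (Lee and Chen, 2026). Chaudhuri et al.\ (2015) and Li and Zhao (2024) obtained optimality results for the estimation risk, and the latter also proved asymptotic normality at stopping times. The sharp lower bounds on the expected cost of a fixed-size confidence set that we know of concern a scalar parameter. Stein and Wald (1947), Asparouhov (2000) and Deep et al.\ (2022) treat a mean without any choice of design. Kim, Ahn and Min (2025) allow adaptive queries and let $\alpha\to0$.

Here we treat a sparse vector parameter at a fixed level. We construct a procedure that has all four properties in the theorem of Wang et al.\ and satisfies
\[
E_\theta N=\tau(\theta)/d^2+O(\log(p/d))
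\]
for almost every value $\theta$ of the nonzero coefficients, with an explicit $\tau(\theta)\le a^2\nu$. We also prove an information inequality for the coverage probability of an arbitrary procedure, with error $O(d^2)$. For $\alpha=0.05$ and up to 38 effective variables, it shows that no competitor can improve on $\tau/d^2$ by more than a bounded number of labels on average, even if it is told which variables are effective. In the remaining cases randomized stopping may help, and we find the exact leading constant there too.

Section~2 introduces the design criterion and the lower bounds. Section~3 describes the procedure and states the main theorem. Examples and a summary follow, and the proofs are in the Appendix.

\section{Method}

Let $\mu(u)=e^u/(1+e^u)$, and suppose that $P(y=1\mid x)=\mu(x^T\beta)$ with $\beta\in\R^p$. Write $S=\{j:\beta_j\ne0\}$, $s=|S|\ge1$ and $\theta=\beta_S$. Fix $\alpha\in(0,1)$ and let $a^2$ be the $1-\alpha$ quantile of $\chi^2_s$. We let $d\to0$ with $d^{-2}$ an integer; other values of $d$ can be rounded down. The following conditions are used.
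\begin{itemize}
\item[(B1)] The pool is an infinite sequence of independent subjects, whose covariates are visible and have a law $Q$ on $[-1,1]^p$. Both $p$ and $Q$ may depend on $d$, but $s$ and the support $\cX$ of $x_S$ do not.
\item[(B2)] For some fixed $c_0>0$, $E_Q(x^Tu)^2\ge c_0\|u\|_1^2$ whenever $\|u_{S^c}\|_1\le3\|u_S\|_1$.
\item[(B3)] The vector $\theta$ lies in a fixed closed ball $\Theta\subset\R^s$, with centre $\theta_0$ and radius $0<\rho\le1$, which meets no coordinate hyperplane.
\end{itemize}
None of them refers to the selected subjects. If $p$, $Q$ and $\beta$ are fixed, then (B3) holds for a suitable ball, and (B2) holds as soon as $E_Qxx^T$ is nonsingular.

A \emph{procedure} labels distinct subjects one at a time. Its choices may depend on all covariates, on the earlier labels and on independent randomization. It stops after an almost surely finite number $N$ of labels and reports a closed set $R\subset\R^p$ of Euclidean diameter at most $2d$. With $x_i$ the covariate of the $i$th labeled subject, put
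\[
H_n(t)=\sum_{i=1}^n\dot\mu(x_{iS}^Tt)\,x_{iS}x_{iS}^T,\qquad t\in\R^s .
\]
Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $s,\alpha,c_0$ and $\Theta$. Matrix inequalities refer to the Loewner order.

\subsection{Design criterion and benchmark sample size}

Let $\gamma$ be the standard Gaussian measure on $\R^s$ and $B$ the unit ball. For $M\ge0$ define
\[
G(M)=\gamma(M^{1/2}B).
\]
If $M>0$, this is the probability that an $N(0,M^{-1})$ vector has length at most one. Define $\varphi(M)$ by $G(M/\varphi(M))=1-\alpha$, and put $\varphi(M)=0$ for singular $M$. Thus $1/\varphi(M)$ is the $1-\alpha$ quantile of $Z^TM^{-1}Z$, where $Z\sim\gamma$. For linear models with fixed sample size, maximizing $G$ is known as distance optimality (Sinha, 1970; Liski, Luoma and Zaigraev, 1999).

A \emph{design} is a probability measure $\xi$ on $\cX$. Its information matrix is $M(\xi,t)=\int\dot\mu(x^Tt)xx^T\,d\xi(x)$. We call $\xi$ \emph{optimal at $t$} if it maximizes $\varphi(M(\xi,t))$. Put
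\begin{equation}\label{tau}
\begin{gathered}
\tau(\theta)=\frac1{\max_\xi\varphi(M(\xi,\theta))},\qquad
F_\theta(u)=\max_\xi G(uM(\xi,\theta)),\\
\bar\tau(\theta)=(1-\alpha)\min_{u\ge\tau(\theta)}\frac{u}{F_\theta(u)} .
\end{gathered}
\end{equation}
In the normal approximation, $F_\theta(u)$ is the best coverage obtainable from $u/d^2$ labels, and $F_\theta(\tau)=1-\alpha$. The constant $\bar\tau\le\tau$ also allows one to give up at once with some probability and otherwise to aim at a higher level.

\begin{lemma}\label{crit}
Assume (B1)--(B3).
\begin{itemize}
\item[(i)] On positive definite matrices, $G$ and $\varphi$ are smooth with positive definite gradients, $\varphi$ is homogeneous of degree one, and $\lambda_{\min}(M)/a^2\le\varphi(M)\le C\lambda_{\min}(M)$.
\item[(ii)] On these matrices $\varphi$ is superadditive. If $c_1I\le M_0,M_1\le C_1I$, then
\[
\varphi\{(M_0+M_1)/2\}\ge\{\varphi(M_0)\varphi(M_1)\}^{1/2}+c\|M_0-M_1\|^2,
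\]
with $c>0$ depending also on $c_1,C_1$. In particular, all designs optimal at $\theta$ have the same information matrix $M^*(\theta)$.
\item[(iii)] Let $\kappa(\theta)=\frac{\partial}{\partial u}\log G(u\tau M^*)|_{u=1}$ and $\lambda(\theta)=(1-\alpha)\min(\kappa,1)/\bar\tau$. Then $c\le\lambda\le C$ on $\Theta$, and
\begin{equation}\label{line}
F_\theta(u)\le1-\alpha+\lambda(\theta)\{u-\bar\tau(\theta)\}\qquad\text{for all }u\ge0 .
\end{equation}
Moreover, $\bar\tau=\tau$ if and only if $\kappa\le1$, and this holds whenever $s\le2(1-\alpha)/\alpha$.
\end{itemize}
\end{lemma}

\subsection{Lower bounds for arbitrary procedures}

Let $\delta(t)=1-|t-\theta_0|^2/\rho^2$, and let $\Pi$ be the distribution on $\Theta$ with density proportional to $\exp\{-k/\delta(t)\}$. The constant $k$ is fixed by the next theorem.

\begin{theorem}\label{ineq}
There are $k$ and $C$, depending only on $s$, with the following property. Under (B1), for every ball $\Theta$ of radius $\rho\le1$, every $d>0$ and every procedure,
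\[
\int P_\theta(\beta\in R)\,d\Pi\le
\int E_\theta\, G\Big(d^2\Big\{H_N(\theta)+\frac{C}{\rho^2\delta(\theta)^3}I\Big\}\Big)\,d\Pi+\frac{Cd^2}{\rho^2}.
\]
\end{theorem}

Theorem~\ref{ineq} plays for coverage the role that the van Trees inequality (Gill and Levit, 1995) plays for squared error. It places no condition on the shape of $R$, and $H_N$ may be random or singular. Combining it with \eqref{line} gives the following bounds, which also apply to procedures that know $S$.

\begin{theorem}\label{lower}
Assume (B1)--(B3), and let a procedure be given for each $d$.
\begin{itemize}
\item[(i)] For Lebesgue almost every $\theta\in\Theta$, if $\liminf_{d\to0}P_\theta(\beta\in R)\ge1-\alpha$, then $\limsup_{d\to0}d^2E_\theta N\ge\bar\tau(\theta)$.
\item[(ii)] If, for some constant $C_1$,
\begin{equation}\label{valid}
\int P_\theta(\beta\in R)\,d\Pi\ge1-\alpha-C_1d^2,
\end{equation}
then $\int\lambda(\theta)\{E_\theta N-\bar\tau(\theta)/d^2\}\,d\Pi\ge-C-C_1$.
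\end{itemize}
\end{theorem}

A null set must be excluded in (i), as in Le Cam's theory of superefficiency, because a procedure may simply guess $\theta$. The weight $\lambda$ in (ii) is the rate at which coverage can be exchanged for labels.

\section{Variable determination, subject selection and stopping criterion}

Let $n_0=\lceil K\log(p/d)\rceil$, where $K\ge1$ is a tuning constant, and put $n_j=2^jn_0$ and $n_{\max}=\lceil d^{-3}\rceil$.

\subsection{Variable and subject selection strategy}

\paragraph{Variable determination}
Label the first $n_0$ subjects of the pool. Let $\check\beta$ minimize
\[
\frac1{n_0}\sum_{i=1}^{n_0}\big\{\log(1+e^{x_i^Tb})-y_ix_i^Tb\big\}+8K^{-1/2}\|b\|_1,
\]
and let $\hat S=\{j:|\check\beta_j|>K^{-1/4}\}$. If $\hat S$ is empty, stop and report $\{0\}$. Otherwise, the procedure computes $\cX$, $M$, $H_n$ and $\varphi$ with $\hat S$ in place of $S$. Let $\hat\theta_n$ be the maximum likelihood estimate in the model $\hat S$ from the first $n$ labels. If it does not exist uniquely, set $\hat\theta_n=0$.

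\paragraph{Subject selection}
We use the plug-in principle of Chernoff (1959). At time $n_j$, $j\ge0$, choose measurably a design $\xi_j$ that is optimal at $\hat\theta_{n_j}$. By Carath\'eodory's theorem it can be taken to have at most $|\hat S|(|\hat S|+1)/2+1$ support points. At a time $n\in(n_j,n_{j+1}]$, take as target a support point $x$ that maximizes
\[
(n-1-n_j)\,\xi_j(\{x\})-\#\{\text{earlier times in this stage with target }x\}.
\]
Then label the first unlabeled subject whose selected covariates are within $1/n$ of the target. Such a subject exists almost surely by (B1). Only $O(\log(1/d))$ design problems have to be solved.

\subsection{Stopping criterion}

Define
\begin{equation}\label{rule}
\begin{gathered}
N=\min\{n\ge n_0:\varphi(H_n(\hat\theta_n))\ge d^{-2}\}\wedge n_{\max},\\
R_N=\{b\in\R^p:\ |b_{\hat S}-\hat\theta_N|\le d,\ \ b_j=0\text{ for }j\notin\hat S\}.
\end{gathered}
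\end{equation}
The four parts of our main theorem correspond to those of Theorem~3 of Wang et al.\ (2019).

\begin{theorem}\label{main}
Assume (B1)--(B3). There is a constant $K_0$ such that, if $K\ge K_0$ and $n_0d^2\to0$, the procedure \eqref{rule} has the following properties as $d\to0$.
\begin{itemize}
\item[(i)] With probability at least $1-Cd^6$,
$|d^2N-\tau(\theta)|\le C\{n_0d^2+d\sqrt{\log(1/d)}\}$. Hence $d^2N/\tau(\theta)\to1$ almost surely.
\item[(ii)] $P_\theta(\beta\in R_N)\to1-\alpha$ uniformly on $\Theta$, and
\[
\int P_\theta(\beta\in R_N)\,d\Pi=1-\alpha+O(d^2).
\]
\item[(iii)] $E_\theta N=\tau(\theta)/d^2+O(n_0+1/d)$ uniformly on $\Theta$, and
\[
\int_\Theta\big|E_\theta N-\tau(\theta)/d^2\big|\,d\theta=O(n_0).
\]
For almost every $\theta\in\Theta$, $E_\theta N=\tau(\theta)/d^2+O(n_0)$, with a constant that also depends on $\theta$ and $\cX$.
\item[(iv)] $P_\theta(\hat S\ne S)\le4d^8/p^6$. Hence $\hat S=S$ eventually, almost surely, and $E_\theta|\hat S|\to s$.
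\end{itemize}
\end{theorem}

For constant $K$, we have $n_0=O(\log(p/d))$, and the condition on $n_0$ reads $\log p=o(d^{-2})$. The constants in the theorem do not depend on $K$. One may therefore let $K\to\infty$ arbitrarily slowly, and then $K_0$ need not be known.

\subsection{Optimality}

\begin{corollary}\label{exact}
Assume (B1)--(B3) and $\log p=o(d^{-2})$. For every $s$ and $\alpha$ there are procedures, not using $S$, such that $P_\theta(\beta\in R)\to1-\alpha$ and $d^2E_\theta N\to\bar\tau(\theta)$ for all $\theta\in\Theta$. Thus the constant in Theorem~\ref{lower}(i) is exact.
\end{corollary}

When $\bar\tau=\tau$ on $\Theta$, the bounds agree much more closely. The procedure \eqref{rule} satisfies \eqref{valid}, and its excess cost $\int\lambda(E_\theta N-\tau/d^2)\,d\Pi$ is $O(\log(p/d))$ for constant $K$. By Theorem~\ref{lower}(ii), the excess cost of every procedure satisfying \eqref{valid} is bounded below by a constant. The logarithm cannot be removed in general.

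\begin{proposition}\label{log}
Let $p=s=1$, $\cX=\{1/2,1\}$ and $\Theta=[\theta_0-1,\theta_0+1]$, where $\theta_0>0$ solves $\cosh(\theta_0/2)=2\cosh(\theta_0/4)$. For small $d$, every procedure satisfying \eqref{valid} has
\[
\int\lambda(\theta)\{E_\theta N-\tau(\theta)/d^2\}\,d\Pi\ge c\log(1/d).
\]
\end{proposition}

To compare with Wang et al.\ (2019), fix $p$ and $Q$. Take any selection scheme for which $n^{-1}\sum_{i\le n}\dot\mu(x_i^T\beta)x_ix_i^T\to\Sigma>0$, and let $\nu=\lambda_{\max}\{(\Sigma^{-1})_{SS}\}$. By compactness, $\Sigma_{SS}=M(\xi,\theta)$ for some design $\xi$. Since $(\Sigma^{-1})_{SS}\ge(\Sigma_{SS})^{-1}$, Lemma~\ref{crit}(i) gives
\[
\tau(\theta)\le\frac1{\varphi(\Sigma_{SS})}\le\frac{a^2}{\lambda_{\min}(\Sigma_{SS})}\le a^2\nu .
\]
The three inequalities reflect the choice of design, the use of a ball, and the refitting on the selected variables. The middle one is strict unless $\Sigma_{SS}$ is a multiple of the identity.

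\section{Numerical examples}

The following comparisons are computed from the formulas above, without simulation. They hold whichever selection scheme produces $\Sigma$.

\paragraph{A correlated ineffective variable}
Let $S=\{1\}$, and let $x$ take the values $(1,1)$ and $(1,1-\eta)$, where $0<\eta<1$. Then $\tau=a^2/\dot\mu(\theta)$. With moments taken under the limiting design,
\[
\frac{a^2\nu}{\tau}=\frac{E(x_2^2)}{\operatorname{Var}(x_2)}\ge\frac{4(1-\eta)^2}{\eta^2}.
\]
The ratio is at least 64 for $\eta=0.2$, and it is unbounded as $\eta\to0$.

\paragraph{All variables effective}
Let $s=p\ge2$, and let $x$ take the values $\eta e_1,e_2,\dots,e_s$, where the $e_i$ are the coordinate vectors. Every design has $\nu\ge4/\eta^2$. Putting mass $1-\eta$ on $\eta e_1$ and equal masses on the other points shows that $\tau\le\{4+o(1)\}\chi^2_{1,1-\alpha}/\eta^2$ as $\eta\to0$. The ratio is therefore asymptotically at least $\chi^2_{s,1-\alpha}/\chi^2_{1,1-\alpha}$, which is about 2.47 for $s=4$ and $\alpha=0.05$.

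\section{Conclusion}

A fixed-size confidence set for a sparse logistic model costs $\bar\tau(\theta)/d^2$ labels to first order. When $\bar\tau=\tau$, not knowing the effective variables, the best design and the right sample size adds only logarithmically many labels in total.

The results have some limits. The pool is treated as inexhaustible, and $s$ is fixed. As in Wang et al.\ (2019), coverage is not uniform as a nonzero coefficient approaches zero. The coverage error $O(d^2)$ is proved only after averaging, that is, in the ``very weak'' sense of Woodroofe (1986, 1989). We have not shown that the additive term $\log p$ is necessary, and when $\bar\tau<\tau$ we match the lower bound only to first order.

\section*{Appendix A.}

We use two geometric inequalities. The Pr\'ekopa--Leindler inequality (see Gardner, 2002) states that if $f,g,h\ge0$ are integrable and $h((x+y)/2)^2\ge f(x)g(y)$ for all $x,y$, then $(\int h)^2\ge\int f\int g$. The theorem of Cordero-Erausquin, Fradelizi and Maurey (2004) states that $(u_1,\dots,u_s)\mapsto\gamma\{\operatorname{diag}(e^{u_1},\dots,e^{u_s})\cE\}$ is log-concave for every symmetric convex set $\cE$.

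\pf{Lemma~\ref{crit}}
(i) For $M>0$,
\begin{equation}\label{Gint}
G(M)=(2\pi)^{-s/2}\det(M)^{1/2}\int_Be^{-z^TMz/2}\,dz,
\end{equation}
so $G$ is smooth and orthogonally invariant. At $M=\operatorname{diag}(m_1,\dots,m_s)$ its gradient is diagonal, by invariance under sign changes. The diagonal entries are positive because $G(M)=E\{2\Phi(\sqrt{m_iY_i})-1\}$, where $Y_i=(1-\sum_{j\ne i}Z_j^2/m_j)_+$. The implicit function theorem transfers these properties to $\varphi$. The bounds follow from $Z_1^2/m_1\le Z^TM^{-1}Z\le|Z|^2/m_1$ when $m_1$ is the smallest eigenvalue.

(ii) Let $D=M_0^{-1/2}M_1M_0^{-1/2}$ and $M_u=M_0^{1/2}D^uM_0^{1/2}$. Since $\gamma(TB)=G(TT^T)=G(T^TT)$ for invertible $T$, we have $G(M_u)=\gamma(D^{u/2}M_0^{1/2}B)$. This is log-concave in $u$ by the theorem just quoted. Applying this to $u_0M_0$ and $u_1M_1$ gives
\begin{equation}\label{geo}
G(\sqrt{u_0u_1}\,M_{1/2})^2\ge G(u_0M_0)\,G(u_1M_1).
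\end{equation}
With $u_i=1/\varphi(M_i)$ we obtain $\varphi(M_{1/2})^2\ge\varphi(M_0)\varphi(M_1)$. Next,
\[
(M_0+M_1)/2-M_{1/2}=\tfrac12M_0^{1/2}(I-D^{1/2})^2M_0^{1/2}\ge0,
\]
and the trace of this matrix is at least $c\|M_0-M_1\|^2$. The stated inequality now follows from (i). It shows that the closed set $\{\varphi\ge1\}$ is convex, and homogeneity gives superadditivity.

(iii) By (B2), the law $Q_S$ of $x_S$ is a design with $M(Q_S,\theta)\ge cI$. Hence $\tau$, $\bar\tau$, the eigenvalues of $M^*$ and $\kappa$ all lie between two positive constants, and so does $\lambda$.

By \eqref{geo} and $M_{1/2}\le(M_0+M_1)/2$, $\log F_\theta(u)$ is concave in $\log u$. It dominates $\log G(uM^*)$, with equality at $u=\tau$, so its slope there is $\kappa$. Thus $F_\theta(u)\le(1-\alpha)(u/\tau)^\kappa$. If $\kappa\le1$, this gives $\bar\tau=\tau$, and \eqref{line} follows from $x^\kappa\le1+\kappa(x-1)$. If $\kappa>1$, the function $\log\{F_\theta(u)/u\}$ is concave in $\log u$ and has positive slope at $\tau$. Its global maximum is then attained at some $u>\tau$. Hence $\bar\tau<\tau$ and $F_\theta(u)\le(1-\alpha)u/\bar\tau$, which is \eqref{line}.

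Finally, let $\cE=(\tau M^*)^{1/2}B$, so that $\gamma(\cE)=1-\alpha$. Differentiation and the Cauchy--Schwarz inequality give
\[
(1-\alpha)\kappa=\tfrac12\operatorname{Cov}\{1_{\cE}(Z),\,s-|Z|^2\}\le\tfrac12\{2s\alpha(1-\alpha)\}^{1/2}.
\]
So $\kappa\le1$ when $s\le2(1-\alpha)/\alpha$.\qed

\pf{Theorem~\ref{ineq}}
In this proof constants depend only on $s$. The substitution $\theta=\theta_0+\rho t$ replaces $d$ by $d/\rho$ and $H_N$ by $\rho^2H_N$. It shrinks the covariates and adds known offsets to the linear predictors, which affects none of the estimates below. We may therefore take $\Theta=B$.

\emph{Step 1: the posterior distribution.}
Condition on the covariates of the pool and on the randomization. Each terminal string of labels has probability $e^{-\ell(t)}$, where $\ell$ is the usual negative log-likelihood. The posterior $\Pi_N$ thus has density proportional to $e^{-V}$, where $V=\ell+k/\delta$ inside $B$ and $V=\infty$ elsewhere. The Hessian of $V$ is
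\[
A(t)=H_N(t)+2k\delta(t)^{-2}I+8k\delta(t)^{-3}tt^T .
\]
For $j=1,2$, all vectors $u,w$, and a constant $C$ not depending on $k$,
\begin{equation}\label{sc}
\big|\partial_w^j\{u^TA(t)u\}\big|\le C\{|w|/\delta(t)\}^j\,u^TA(t)u .
\end{equation}
For $H_N$ this follows from $|\mu''|,|\mu'''|\le\dot\mu$, as in Bach (2010). For the other two summands it follows by differentiation; terms in which $(t^Tu)^2$ is differentiated are controlled by the summand $2k\delta^{-2}|u|^2$.

Let $\tilde t$ minimize $V$, and put
\[
\tilde\delta=\delta(\tilde t),\quad A=A(\tilde t),\quad h=\lambda_{\min}(A),\quad
\varepsilon=\frac4{\tilde\delta\sqrt h}\le\sqrt{8/k}.
\]
Use the coordinates $t=\tilde t+A^{-1/2}z$, and let $W(z)=V(t)-V(\tilde t)$. If $|z|\le1/\varepsilon$, then $|t-\tilde t|\le\tilde\delta/4$ and $|\delta(t)-\tilde\delta|\le\tilde\delta/2$. On this ball, \eqref{sc} and Gronwall's inequality give
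\[
cI\le\nabla^2W\le CI,\qquad\|\nabla^3W\|\le C\varepsilon,\qquad\|\nabla^4W\|\le C\varepsilon^2,
\]
with constants not depending on $k$. Also $\nabla W(0)=0$ and $\nabla^2W(0)=I$. We fix $k$ large, so that $\varepsilon$ is small for all possible data.

Then $W\ge4$ on $|z|=4$, and convexity gives $W(z)\ge|z|-4$ everywhere. Let $T$ be the cubic Taylor term of $W$ at zero. It is odd, and $|T(z)|\le C\varepsilon|z|^3$. We have
\begin{equation}\label{lap}
e^{-W(z)}=e^{-|z|^2/2}\{1-T(z)\}+O(\varepsilon^2e^{-|z|/2}),\qquad z\in\R^s .
\end{equation}
For $|z|\le\varepsilon^{-1/3}$ this is Taylor's formula, and for larger $|z|$ every term has the size of the remainder. In particular, $\int e^{-W}=(2\pi)^{s/2}\{1+O(\varepsilon^2)\}$. The region $\Omega=\{|z|\le\varepsilon^{-1/3}\}$ has posterior probability at least $1/2$, so
\begin{equation}\label{mom}
\tilde\delta^{-j}\le C\int\delta^{-j}\,d\Pi_N,\qquad1\le j\le7 .
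\end{equation}
We also note that, by integration along rays, every centred ellipsoid $\cE$ satisfies
\begin{equation}\label{ray}
\int_{\cE}e^{-|z|/2}\,dz+\int_{\cE}|z|^2\,d\gamma\le C\gamma(\cE).
\end{equation}

\emph{Step 2: symmetrization.}
We claim that $J(w)=\{W(w+z)+W(w-z)\}/2$ satisfies
\begin{equation}\label{mid}
e^{-J(w)}\le e^{-|z|^2/2}+C\varepsilon^2e^{-|z|/2}\qquad\text{for all }w,z .
\end{equation}
Since $J(w)\ge\max(|w|,|z|)-4$, this holds if the maximum exceeds $\varepsilon^{-1/3}$. Otherwise, $J$ is $c$-strongly convex on $\Omega$, with $J(0)\ge|z|^2/2-C\varepsilon^2|z|^4$ and $|\nabla J(0)|\le C\varepsilon|z|^2$. Hence $J(w)\ge|z|^2/2-C\varepsilon^2|z|^4$, which gives \eqref{mid}.

Let $R'$ be the set of $z$ whose corresponding coefficient vector lies in $R$, and let $\cE=dA^{1/2}B$. The bound on the diameter gives $(R'-R')/2\subset\cE$. Apply the Pr\'ekopa--Leindler inequality to $f=1_{R'}e^{-W}$, $g(y)=f(-y)$, and $1_{\cE}$ times the right side of \eqref{mid}. Its hypothesis is \eqref{mid} with $z=(x+y)/2$ and $w=(x-y)/2$. By \eqref{ray} we obtain
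\begin{equation}\label{stepa}
\Pi_N(\beta\in R)\le(1+C\varepsilon^2)\,G(d^2A).
\end{equation}

\emph{Step 3: from the mode to the parameter.}
For $m\ge0$ let $A_m=A+mI$ and $D(z)=A_m^{-1/2}\{A(t)-A\}A_m^{-1/2}$. Since $\|A_m^{-1/2}A^{1/2}\|\le1$, on $\Omega$ the matrix $D(z)$ is a linear function of $z$, of norm at most $C\varepsilon|z|$, plus $O(\varepsilon^2|z|^2)$. By \eqref{Gint}, $e^x\ge1+x$ and \eqref{ray},
\begin{align*}
G(d^2\{A(t)+mI\})&=\int_{dA_m^{1/2}B}\det(I+D)^{1/2}e^{-y^TDy/2}\,d\gamma(y)\\
&\ge G(d^2A_m)\{1+l(z)-C\varepsilon^2|z|^2\},
\end{align*}
where $l$ is linear and $|l(z)|\le C\varepsilon|z|$. By \eqref{lap} and symmetry, $\int_\Omega l\,d\Pi_N=O(\varepsilon^2)$. Formula \eqref{Gint} also gives $G(d^2A_m)\ge(1+m/h)^{1/2}e^{-md^2/2}G(d^2A)$. Therefore
\[
\int_\Omega G(d^2\{A(t)+mI\})\,d\Pi_N\ge(1-C\varepsilon^2)(1+m/h)^{1/2}e^{-md^2/2}G(d^2A).
\]
Take $m=C_2\tilde\delta^{-2}$, so that $m/h=C_2\varepsilon^2/16$. For a large enough $C_2$, \eqref{stepa} shows that the right side is at least
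\[
e^{-md^2/2}\,\Pi_N(\beta\in R)\ge\Pi_N(\beta\in R)-md^2/2 .
\]
On $\Omega$ we have $A(t)+mI\le H_N(t)+C\delta(t)^{-3}I$. With \eqref{mom}, this gives
\[
\Pi_N(\beta\in R)\le\int\big[G(d^2\{H_N(t)+C\delta(t)^{-3}I\})+Cd^2\delta(t)^{-2}\big]\,d\Pi_N .
\]
Averaging over the data proves the theorem, since every power of $1/\delta$ is $\Pi$-integrable.\qed

\pf{Theorem~\ref{lower}}
Recall that $M(Q_S,\theta)\ge cI$. For $m>0$, mixing $Q_S$ with the empirical design gives a $\xi$ with $H_N(\theta)+mI\le(N+m/c)M(\xi,\theta)$. Hence $G(d^2\{H_N+mI\})\le F_\theta(d^2\{N+m/c\})$. Apply Theorem~\ref{ineq} to a ball of radius $\rho'$ inside $\Theta$, with corresponding prior $\Pi'$. By \eqref{line} and $G\le1$,
\begin{equation}\label{lag}
\int\{P_\theta(\beta\in R)-(1-\alpha)\}\,d\Pi'\le\int\min\{\alpha,\ \lambda(d^2E_\theta N-\bar\tau)\}\,d\Pi'+\frac{Cd^2}{\rho'^2}.
\end{equation}
The choice $\Pi'=\Pi$ gives (ii).

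Suppose that (i) fails. By Egorov's theorem there are $\eta>0$ and a set $D\subset\Theta$ of positive measure on which, uniformly, the coverage is at least $1-\alpha-o(1)$ and $\lambda(d^2E_\theta N-\bar\tau)\le-\eta$ for small $d$. Centre the ball at a density point of $D$ interior to $\Theta$, and take $\rho'=\sqrt d$. The density of $\Pi'$ is at most $C\rho'^{-s}$, so $\Pi'(D)\to1$. Then \eqref{lag} gives $0\le-\eta$ in the limit, a contradiction.\qed

\medskip
Let $v=1/\tau$ and $f_\xi(t)=\varphi(M(\xi,t))$, and let $\Theta_r$ be the ball of radius $r$ about $\theta_0$. The function $v$ need not be differentiable. The next lemma shows that the loss from using an estimated design is nevertheless quadratic on average.

\begin{lemma}\label{loss}
There is a continuous function $\omega$ on $\Theta\times[0,1]$, nondecreasing in its second argument, such that
\[
r^2\le\omega(\theta,r)\le Cr,\qquad\int_\Theta\omega(\theta,r)\,d\theta\le Cr^2,\qquad
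\sup_{r>0}\frac{\omega(\theta,r)}{r^2}<\infty\ \text{ for almost every }\theta .
\]
If $t$ and $t'$ are within $r$ of $\theta$ and $\xi$ is optimal at $t'$, then $0\le v(t)-f_\xi(t)\le C\omega(\theta,r)$.
\end{lemma}

\pf{Lemma~\ref{loss}}
Work on the ball $\Theta_{2+3\sqrt s}$, where $v\ge c$. By Lemma~\ref{crit}(i), every design that is optimal at some point of this ball satisfies
\begin{equation}\label{nondeg}
\int xx^T\,d\xi\ge cI .
\end{equation}
The corresponding $f_\xi$ have uniformly bounded first and second derivatives, and $v$ is their maximum. Hence $g(t)=v(t)+C|t|^2$ is convex and Lipschitz. With $b=3\sqrt s\,r$, put
\[
\omega(\theta,r)=r^2+\sum_{i=1}^s\{g(\theta+be_i)+g(\theta-be_i)-2g(\theta)\}.
\]
Monotonicity and the pointwise bounds are immediate. The integral of the $i$th summand along a chord parallel to $e_i$ telescopes to two integrals, over intervals of length $b$, of first differences of size $O(b)$. This gives the integral bound. A convex function of one variable is twice differentiable almost everywhere, so Fubini's theorem gives the third property.

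Subtract from $g$ a supporting affine function at $\theta$. The result is convex and lies between $0$ and $\omega(\theta,r)$ on the convex hull of the points $\theta\pm be_i$. This hull contains the ball of radius $3r$ about $\theta$, and hence $t$, $t'$ and $2t'-t$. The function $\psi=v-f_\xi$ is nonnegative and vanishes at $t'$. Therefore
\[
\psi(t)\le\psi(t)+\psi(2t'-t)-2\psi(t')\le2\omega(\theta,r)+Cr^2 ,
\]
as required.\qed

\pf{Theorem~\ref{main}}
Put $L=\log(1/d)$, so that $L\le n_0/K$.

\emph{Step 1: the selected variables.}
This is the standard lasso argument (B\"uhlmann and van de Geer, 2011). Let $\mathcal L$ be the average negative log-likelihood of the first $n_0$ subjects, $\hat\Gamma$ their second moment matrix, and $\eta=4K^{-1/2}$. By Hoeffding's inequality, all entries of $\nabla\mathcal L(\beta)$ and of $\hat\Gamma-E_Qxx^T$ are at most $\eta$ in absolute value, except with probability $2(p+p^2)(d/p)^8\le4d^8/p^6$. Call this event $\cG_0$.

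Let $u=(\check\beta-\beta)/\max(1,\|\check\beta-\beta\|_1)$. By convexity, the penalized objective at $\beta+u$ is no larger than at $\beta$. So on $\cG_0$,
\[
0\le\mathcal L(\beta+u)-\mathcal L(\beta)-\nabla\mathcal L(\beta)^Tu\le3\eta\|u_S\|_1-\eta\|u_{S^c}\|_1 .
\]
Thus $u$ lies in the cone of (B2). The linear predictors between $\beta$ and $\beta+u$ are bounded by $\|\theta\|_1+1$, so the middle expression is at least $cu^T\hat\Gamma u\ge c(c_0-\eta)\|u\|_1^2$. For large $K_0$ we conclude that $\|\check\beta-\beta\|_1=\|u\|_1\le CK^{-1/2}$, and then $\hat S=S$ by (B3). Part (iv) follows from the Borel--Cantelli lemma and $|\hat S|\le p$.

\emph{Step 2: a good event.}
We now analyse the procedure with $S$ in place of $\hat S$, write $x_i$ for $x_{iS}$, and continue the sampling up to $n_{\max}$. On $\cG_0$ this does not alter $N$ or $R_N$, so probabilities change by $O(d^8)$ and $E_\theta N$ by $o(1)$.

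The score $U_n=\sum_{i\le n}\{y_i-\mu(x_i^T\theta)\}x_i$ is a martingale with bounded increments, in the filtration generated by all covariates and the observed labels. Let $\cG$ be the event that $\cG_0$ holds and $|U_n|^2\le18snL$ for all $n\le n_{\max}$. Azuma's inequality gives $P_\theta(\cG^c)\le Cd^6$.

The quantities compared in the target rule sum to zero and never fall below $-1$, so they are bounded. Let $m_j\le n_j$ be the number of times up to $n$ that belong to stage $j$. For any function $\psi$ on $\cX$ whose size and Lipschitz constant are $O(1)$, it follows that
\begin{equation}\label{track}
\sum_{n_0<i\le n}\psi(x_i)=\sum_jm_j\int\psi\,d\xi_j+O(\log(2n/n_0)).
\end{equation}
We claim that on $\cG$, for small $d$ and $n_0\le n\le n_{\max}$,
\begin{equation}\label{good}
H_n\ge cnI\ \text{ on }\Theta_2,\qquad|\hat\theta_n-\theta|\le C|U_n|/n\le C\sqrt{L/n}\le1 .
\end{equation}
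Since $L/n\le1/K_0$, the first assertion implies the second by strong convexity, once $K_0$ is large. The first holds at $n_0$ by the bound on $\hat\Gamma$. If $\hat\theta_{n_0},\dots,\hat\theta_{n_j}\in\Theta_2$, then \eqref{nondeg} and \eqref{track} give it for all $n\le n_{j+1}$, with $c$ independent of $j$, because $n_0\to\infty$. The claim follows by induction.

\emph{Step 3: the stopping time.}
The gradient of $\varphi$ is bounded on $\{cnI\le M\le CnI\}$, uniformly in $n$. By \eqref{track} and superadditivity, on $\cG$ and for $t\in\Theta_2$,
\begin{equation}\label{regret}
0\le nv(t)-\varphi(H_n(t))\le Cn_0+\sum_{j:\,n_j<n}n_j\{v(t)-f_{\xi_j}(t)\}.
\end{equation}
Using \eqref{good}, Lemma~\ref{loss} with $\omega\le Cr$, and the Lipschitz property of $v$, we obtain
\[
|\varphi(H_n(\hat\theta_n))-nv(\theta)|\le C(n_0+\sqrt{nL}).
\]
Also $cn\le\varphi(H_n(\hat\theta_n))\le Cn$, so $c\le d^2N\le C$ and $n_0<N<n_{\max}$. Applying the last display at $N-1$ and $N$ proves the bound in (i). The almost sure statement follows from the Borel--Cantelli lemma.

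The score of the first $N$ labels at $\hat\theta_{N-1}$ is bounded, so $|\hat\theta_N-\hat\theta_{N-1}|\le C/N$. Hence $\|H_N(\hat\theta_N)-H_{N-1}(\hat\theta_{N-1})\|\le C$, and on $\cG$
\begin{equation}\label{over}
\varphi(H_N(\hat\theta_N))=d^{-2}+O(1).
\end{equation}

\emph{Step 4: coverage at each parameter value.}
On $\cG$ define
\[
r_j=\max(|\hat\theta_{n_j}-\theta|,|\hat\theta_N-\theta|),\qquad
\Delta=n_0+\sum_{j:\,n_j<N}n_j\,\omega(\theta,r_j).
\]
Then $d^2\Delta\le C(n_0d^2+d\sqrt L)\to0$. The last stage has $n_j\ge N/2$, so
\begin{equation}\label{last}
|\hat\theta_N-\theta|^2\le\omega(\theta,|\hat\theta_N-\theta|)\le Cd^2\Delta .
\end{equation}
For $n=N$ and $t\in\{\theta,\hat\theta_N\}$, the right side of \eqref{regret} is $O(\Delta)$. The choice $t=\hat\theta_N$ and \eqref{over} give
\begin{equation}\label{Nexp}
d^2N=\tau(\hat\theta_N)+O(d^2\Delta).
\end{equation}
The average of $H_N(\theta)/N$ and $M^*$ is the information matrix of a design. So Lemma~\ref{crit}(ii) and the choice $t=\theta$ give
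\[
c\|H_N(\theta)/N-M^*\|^2\le v(\theta)-\varphi(H_N(\theta)/N)\le Cd^2\Delta .
\]
Let $M^\circ=\tau(\theta)M^*(\theta)$. The last three displays imply $d^2H_N(\theta)=M^\circ+O(d\sqrt\Delta)$. The likelihood equation and \eqref{last} now yield
\begin{equation}\label{lin}
d^2U_N=\{M^\circ+O(d\sqrt\Delta)\}(\hat\theta_N-\theta).
\end{equation}
The martingale $dU_{n\wedge N}$ has increments $O(d)$, and its total conditional covariance $d^2H_N(\theta)$ tends to $M^\circ$ in probability. By the martingale central limit theorem (Hall and Heyde, 1980, Chapter~3), $dU_N$ converges in law to $N(0,M^\circ)$. Thus $(\hat\theta_N-\theta)/d$ converges to $N(0,(M^\circ)^{-1})$, and the coverage tends to $G(M^\circ)=1-\alpha$. The same argument applies to any sequence of parameters in $\Theta$, along subsequences on which $M^\circ$ converges. This gives uniformity.

\emph{Step 5: the expected number of labels.}
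Let $\xi$ be optimal at $\theta$, and let $q$ be the gradient of $1/f_\xi$ at $\theta$. It is nonrandom and bounded. By Lemma~\ref{loss} and \eqref{last},
\[
\tau(\hat\theta_N)=\tau(\theta)+q^T(\hat\theta_N-\theta)+O(d^2\Delta).
\]
Together with \eqref{last}, \eqref{Nexp} and \eqref{lin}, this shows that on $\cG$
\[
N=\tau(\theta)/d^2+q^T(M^\circ)^{-1}U_N+O(\Delta).
\]
Since $N$ is bounded, $E_\theta U_N=0$. Both $N$ and $|U_N|$ are $O(d^{-3})$, while $P_\theta(\cG^c)\le Cd^6$. Consequently
\[
|E_\theta N-\tau(\theta)/d^2|\le CE_\theta(\Delta;\cG)+o(1).
\]
On $\cG\cap\{n_j<N\}$, \eqref{good} gives
\[
\sqrt{n_j}\,r_j\le C|U_{n_j}|/\sqrt{n_j}+Cd\max_{n\le C/d^2}|U_n| .
\]
By the maximal form of Azuma's inequality, the right side exceeds $u$ with probability at most $Ce^{-cu^2}$. As $\omega$ is nondecreasing,
\[
E_\theta(\Delta;\cG)\le n_0+C\sum_{j:\,n_j\le C/d^2}\ \sum_{i\ge1}e^{-ci^2}\,n_j\,\omega\big(\theta,\min(1,i/\sqrt{n_j})\big).
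\]
There are $O(L)$ values of $j$. The three bounds on $\omega$ in Lemma~\ref{loss} show, respectively, that the double sum is $O(1/d)$ uniformly, that its integral over $\Theta$ is $O(L)$, and that it is $O(L)$ at almost every $\theta$. This proves (iii).

\emph{Step 6: average coverage.}
Following the idea of Woodroofe (1986, 1989), we compute the average coverage through the posterior. Return to the actual procedure. Call the data \emph{regular} if $\hat S=S$, the likelihood is maximized at $\hat\theta_N\in\Theta_2$, $N\le C/d^2$, $d^2H_N\ge cI$ on $\Theta_2$, and \eqref{over} holds. This is a property of the data alone. It holds on $\cG$, so it fails with probability $O(d^6)$.

Use the notation of the proof of Theorem~\ref{ineq}; the rescaling there only changes constants. For regular data, $\nabla\ell(\tilde t)=O(\tilde\delta^{-2})$ and $\nabla\ell(\hat\theta_N)=0$. Strong convexity therefore gives
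\[
|\hat\theta_N-\tilde t|\le Cd^2\tilde\delta^{-2},\qquad
\|A-H_N(\hat\theta_N)\|\le C\tilde\delta^{-3},\qquad
\varepsilon^2\le Cd^2\tilde\delta^{-2}.
\]
As $G$ is bounded and locally Lipschitz, \eqref{over} implies $G(d^2A)=1-\alpha+O(d^2\tilde\delta^{-3})$.

In the coordinates $z$, the set $R_N$ is $\cE+b$, where $b=A^{1/2}(\hat\theta_N-\tilde t)$ satisfies $|b|^2\le Cd^2\tilde\delta^{-7}$. The function $b\mapsto\gamma(\cE+b)$ is even and has bounded second derivatives. The function $b\mapsto\int_{\cE+b}T\,d\gamma$ vanishes at zero and has gradient $O(\varepsilon)$. By \eqref{lap},
\[
\Pi_N(\beta\in R_N)=G(d^2A)+O(|b|^2+\varepsilon^2)=1-\alpha+O(d^2\tilde\delta^{-7}).
\]
Averaging over the data and using \eqref{mom} completes the proof of (ii).\qed

\pf{Corollary~\ref{exact}}
Label a preliminary sample of size $n_0$, select variables as above, and let $\check\theta$ be the refitted estimate. By Steps~1 and~2, the selection is correct and $\check\theta\in\Theta_2$, except with probability $O(d^6)$. The exceptional event is negligible because at most $n_0+n_{\max}$ labels will be used. Also $\check\theta\to\theta$ in probability, since $U_{n_0}/n_0\to0$ in probability.

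Let $u^*$ attain the minimum in \eqref{tau} at $\check\theta$, and put $1-\alpha'=F_{\check\theta}(u^*)$. With probability $(1-\alpha)/(1-\alpha')$, run \eqref{rule} at level $1-\alpha'$ on the rest of the pool. Otherwise report the empty set. Since $u^*\le\tau(\check\theta)/(1-\alpha)\le C$, the value $\alpha'$ stays in a compact subset of $(0,1)$. The proof of Theorem~\ref{main} is uniform over such levels.

The coverage therefore tends to $1-\alpha$. Write $\tau'$ for $\tau$ at level $1-\alpha'$, so that $\tau'(\check\theta)=u^*$. Given the preliminary sample, the mean of $d^2N$ is
\[
\frac{1-\alpha}{1-\alpha'}\,\tau'(\theta)+o(1)=\bar\tau(\check\theta)\,\frac{\tau'(\theta)}{\tau'(\check\theta)}+o(1).
\]
Because $M(\xi,t)\le e^{\sqrt s|t-t'|}M(\xi,t')$, both $\log\tau'$ and $\log\bar\tau$ are $\sqrt s$-Lipschitz. Bounded convergence gives $d^2E_\theta N\to\bar\tau(\theta)$.\qed

\pf{Proposition~\ref{log}}
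Let $I(x,\theta)=x^2\dot\mu(x\theta)$, $I^*(\theta)=\max_{x\in\cX}I(x,\theta)$ and $D_n=nI^*(\theta)-H_n(\theta)$. The function $G(u)=2\Phi(\sqrt u)-1$ is strictly concave. With $g=G'(a^2)$, we have $\bar\tau=\tau=a^2/I^*$ and $\lambda=gI^*$. For some $\eta>0$,
\[
G(u)\le1-\alpha+g(u-a^2)-\eta\,1\{u\le a^2/2\}.
\]
Insert this in Theorem~\ref{ineq} and use \eqref{valid}. For small $d$,
\[
\int\lambda(E_\theta N-\tau/d^2)\,d\Pi\ge\int_{|\theta-\theta_0|\le1/2}\big\{gE_\theta D_N+\eta d^{-2}P_\theta(N<1/d)\big\}\,d\Pi-C-C_1 .
\]
Continue the sampling with $x=1$ after time $N$, and let $n=\lfloor1/d\rfloor$. Then $D_n\le D_N+n1\{N<n\}$, so the integrand on the right is at least $gE_\theta D_n$ for small $d$.

The function $\log\{I(1,\theta)/I(1/2,\theta)\}$ vanishes at $\theta_0$ and has derivative $\frac12\tanh(\theta/4)-\tanh(\theta/2)<0$ on $\Theta$. So for $0<u\le1/2$, the less informative point is different under $\theta_0+u$ and $\theta_0-u$, and choosing it adds at least $cu$ to $D_n$. The laws of the history before time $i$ under these two parameters have Kullback--Leibler divergence at most $iu^2/2$. For $u\le1/(2\sqrt i)$, Pinsker's inequality shows that the two probabilities of choosing the less informative point at time $i$ sum to at least $3/4$. The density of $\Pi$ is bounded below on $|\theta-\theta_0|\le1/2$. Integrating over $u$, time $i$ contributes at least $c/i$. Summing over $i\le n$ completes the proof.\qed

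\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Asparouhov, T. (2000). \emph{Sequential Fixed Width Confidence Intervals}. Ph.D. thesis, California Institute of Technology.

Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electron. J. Statist.} 4, 384--414.

B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.

Chaudhuri, K., Kakade, S., Netrapalli, P. and Sanghavi, S. (2015). Convergence rates of active learning for maximum likelihood estimation. \emph{Adv. Neural Inf. Process. Syst.} 28.

Chen, Z., Wang, Z. and Chang, Y.-c. I. (2020). Sequential adaptive variables and subject selection for GEE methods. \emph{Biometrics} 76. See also arXiv:1903.00593.

Chernoff, H. (1959). Sequential design of experiments. \emph{Ann. Math. Statist.} 30, 755--770.

Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. \emph{Ann. Math. Statist.} 36, 457--462.

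Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.} 214, 410--427.

Deep, V., Bassamboo, A., Juneja, S. and Zeevi, A. (2022). Exact optimal fixed width confidence interval estimation for the mean. \emph{Proc. Winter Simulation Conference}.

Freise, F., Gaffke, N. and Schwabe, R. (2021). The adaptive Wynn algorithm in generalized linear models with univariate response. \emph{Ann. Statist.} 49, 702--722.

Gardner, R. J. (2002). The Brunn--Minkowski inequality. \emph{Bull. Amer. Math. Soc.} 39, 355--405.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Kim, S., Ahn, D. and Min, S. (2025). On the optimality of tracking Fisher information in adaptive testing with stochastic binary responses. arXiv:2510.07862.

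Lee, Y. and Chen, Y. (2026). Statistical certification for active binary classification. arXiv:2612.12124.

Li, X. and Zhao, H. (2024). Globally-optimal greedy experiment selection for active sequential estimation. arXiv:2402.08602.

Liski, E. P., Luoma, A. and Zaigraev, A. (1999). Distance optimality design criterion in linear models. \emph{Metrika} 49, 193--211.

Sinha, B. K. (1970). On the optimality of some designs. \emph{Calcutta Statist. Assoc. Bull.}

Stein, C. and Wald, A. (1947). Sequential confidence intervals for the mean of a normal distribution with known variance. \emph{Ann. Math. Statist.} 18, 427--433.

Wang, Z., Kwon, Y. and Chang, Y.-c. I. (2019). Active learning for binary classification with variable selection. arXiv:1901.10079.

Woodroofe, M. (1986). Very weak expansions for sequential confidence levels. \emph{Ann. Statist.} 14, 1049--1067.

Woodroofe, M. (1989). Very weak expansions for sequentially designed experiments: linear models. \emph{Ann. Statist.} 17, 1087--1102.

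\endgroup
\end{document}
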